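# Linear Perturbations of Generalized Vector Equilibrium Problems and the Local Structure of the Ordered Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland's principle makes a vector equilibrium problem solvable by adding a small multiple of a distance. We ask when a small linear operator, approximable by finite-rank operators, can do the same. The problems are posed on closed bounded subsets of a Banach space $E$ and take values in a Banach space $Y$ ordered by a closed normal cone with nonempty interior. The bifunction is compact valued and upper semicontinuous in its second variable, satisfies the triangle inequality, and has one section with relatively compact range. The admissible spaces $E$ are exactly those with the point of continuity property if and only if $Y$ has no finite cotype. A single space without the Radon–Nikodým property is admissible if and only if $Y$ is infinite dimensional. For a class of cones that includes all such cones in infinite-dimensional $L_p$-spaces, we characterize the admissible spaces by a dentability condition that does not involve the order. Within this class, the admissible spaces for $Y_1$ are all admissible for $Y_2$ if and only if $Y_1$ is crudely finitely representable in $Y_2$.

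## 1. Introduction

Ekeland's variational principle [1] produces exact solutions of slightly perturbed problems without compactness or convexity. It was extended to equilibrium problems in [2], to vector equilibrium problems in [3, 4], and to set-valued bifunctions in [5]. Qu and Cheng [6] obtained a set-valued version by nonlinear scalarization. Their perturbation is a small multiple of a distance, placed along one interior direction of the ordering cone. To remove it, they assume compactness, or coercivity together with a weak form of compactness.

A linear perturbation is much less intrusive. It only tilts the criteria, and it does not refer to the solution being sought. For real objectives, Stegall's principle [7] says that small linear perturbations suffice in spaces with the Radon–Nikodým property (RNP), and that property is also necessary (see [8–10]). Scalarization gives a rank-one vector version in the same spaces. Vector forms of the smooth principles appear in [11–13], and general perturbed vector equilibrium problems are studied in [14].

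A vector problem can, however, be tilted in many directions of the ordered space at once. We show that this freedom gives solutions beyond the RNP, and that the gain is measured by the finite-dimensional subspaces of the ordered space.

All spaces are real, and $B_E$ is the closed unit ball of $E$. Throughout, $E$ and $Y$ are nonzero Banach spaces, $D\subset Y$ is a closed convex cone, and $e\in\operatorname{int}D$. We write $u\le v$ when $v-u\in D$. We always assume that $D$ is *normal*, that is, the order interval $[-e,e]$ is bounded. After an equivalent renorming, $B_Y=[-e,e]$.

Let $X\subset E$ be nonempty and closed, and let $f:X\times X\to2^Y$. We use the following conditions:

- (c1) $f$ has nonempty compact values;
- (c2) $f(x,y)+f(y,z)\subset f(x,z)+D$ for all $x,y,z\in X$;
- (c3) $f(x,\cdot)$ is norm upper semicontinuous for each $x\in X$;
- (c4) $X$ is bounded, and $f(\hat x,X)$ is relatively compact for some $\hat x\in X$.

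Conditions (c1)–(c3) are taken from [6]. Condition (c4) is stronger than the lower bound used there, and Example 19 shows that this lower bound alone is insufficient. The set $f(\hat x,X)$ need not be closed.

For a bounded linear operator $T:E\to Y$, put $f_T(x,y)=f(x,y)+T(y-x)$. We consider the problems of finding $\bar x\in X$ such that

$$f_T(\bar x,y)\cap(-D)=\emptyset\quad\text{for all }y\in X\setminus\{\bar x\},\tag{GVEP1}$$

$$f_T(\bar x,y)\cap(-\operatorname{int}D)=\emptyset\quad\text{for all }y\in X.\tag{GVEP2}$$

The diagonal is excluded from (GVEP1), as it is in the variational principle of [6].

An operator is *approximable* if it is a norm limit of finite-rank operators. Let $\mathcal P(D)$ be the class of spaces $E$ with the following property: for every $(X,f)$ satisfying (c1)–(c4), there are approximable operators $T$ of arbitrarily small norm for which (GVEP1) has a solution. Our main results are as follows.

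1. The class $\mathcal P(D)$ is the class of spaces with the point of continuity property (PCP) if and only if $Y$ has no finite cotype (Theorem 24).
2. There is a space without the RNP that belongs to $\mathcal P(D)$ if and only if $\dim Y=\infty$ (Corollary 18).
3. Suppose that $Y$ is locally equivalent to some $\ell_p$, or that $D$ has a bounded base and $Y$ is $\ell_p$-stable for some $p>1$ (Definition 1). Then $\mathcal P(D)$ is described by a dentability condition that does not involve $D$ (Theorem 21). For two such cones, $\mathcal P(D_1)\subset\mathcal P(D_2)$ if and only if $Y_1$ is crudely finitely representable in $Y_2$ (Theorem 22).

The closest geometric antecedents are the studies of the PCP and of James-type tree spaces in [15–18]; see also [19]. Our tree construction is modelled on the James tree space and uses the interpolation method of [20]. The passage from a Banach space to an arbitrary cone in it combines Krivine's theorem [21] with the Borsuk–Ulam theorem.

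Section 2 collects the tools. Section 3 proves the variational principle. Section 4 applies it to unbounded domains and to spaces without the RNP. Section 5 proves the converse and the classification theorems.

## 2. Preliminaries

Let $\Sigma=\{\lambda\in Y^*:\lambda\ge0\text{ on }D,\ \lambda(e)=1\}$, which is compact in the weak* topology. The scalarization function $\zeta(u)=\min\{t:u\in te-D\}$ has the standard properties

$$\zeta(u)=\max_{\lambda\in\Sigma}\lambda(u),\qquad \|u\|=\max_{\lambda\in\Sigma}|\lambda(u)|,\qquad u\in-\operatorname{int}D\iff\zeta(u)<0.\tag{1}$$

Under (c1) and (c2), the number $m=\min\zeta(f(x,x))$ satisfies $m\le2m$, so $m\ge0$. Hence every solution of (GVEP1) also solves (GVEP2).

**Definition 1.** A Banach space $Z$ is *crudely finitely representable* in $Z'$, written $Z\prec Z'$, if there is $C$ such that every finite-dimensional subspace $G\subset Z$ admits a linear map $U:G\to Z'$ with
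$$\|z\|\le\|Uz\|\le C\|z\|\qquad(z\in G).$$
The spaces are *locally equivalent* if $Z\prec Z'$ and $Z'\prec Z$. We call $Z$ *$\ell_p$-stable* if $\ell_p(Z)\prec Z$.

An infinite-dimensional $L_p(\mu)$ is locally equivalent to $\ell_p$. Every space locally equivalent to $\ell_p$ is $\ell_p$-stable, as are the spaces $\ell_p(Z)$ and the Schatten classes $S_p$. Dvoretzky's theorem gives $\ell_2\prec Y$ whenever $\dim Y=\infty$. By the Maurey–Pisier theorem [22], $Y$ has no finite cotype if and only if $c_0\prec Y$. In that case $Z\prec Y$ for every $Z$. See [23] for background.

**Lemma 2.** *Let $1\le p\le\infty$, $C\ge1$, $\eta>0$ and $n,r\in\mathbb N$. The following hold for all sufficiently large $N$.*

(i) *(Krivine; see [21, 24].) If a norm on $\mathbb R^N$ satisfies $\|z\|_p\le|z|\le C\|z\|_p$, then there are disjointly supported $b_1,\dots,b_n$ with*
$$(1-\eta)\|a\|_p\le\Big|\sum a_ib_i\Big|\le(1+\eta)\|a\|_p\qquad(a\in\mathbb R^n).$$

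(ii) *Given seminorms $s_1,\dots,s_r\le C\|\cdot\|_p$ on $\ell_p^N$, there is a subspace isometric to $\ell_p^n$ on whose unit sphere each $s_i$ has oscillation at most $\eta$.*

*Proof.* We deduce (ii) from (i). By iteration it suffices to take $r=1$. Apply (i) to $|\cdot|=\|\cdot\|_p+s_1$, with a small tolerance $\theta$ and a large number of blocks. All the numbers $\|b_i\|_p$ lie in $[(1-\theta)/(1+C),\,1+\theta]$. Thus $n$ of them lie in an interval $[\beta,\beta+\theta]$, with $\beta$ in the same range. On the unit sphere of the span of these blocks,
$$\frac{1-\theta}{\beta+\theta}\le1+s_1\le\frac{1+\theta}{\beta}.$$
The difference of the two bounds tends to zero with $\theta$. □

**Lemma 3** (see [20, Lemma 1]). *Let $W$ be a bounded, convex, symmetric subset of a Banach space $H$, and let $\|\cdot\|_n$ be the gauge of $2^nW+2^{-n}B_H$. Then*
$$E=\Big\{z\in H:\ \|z\|_E=\Big(\sum_{n\ge1}\|z\|_n^2\Big)^{1/2}<\infty\Big\}$$
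*is a Banach space with $W\subset B_E$. The inclusion $j:E\to H$ is bounded, $j^{**}$ is injective, and $(j^{**})^{-1}(H)=E$.*

**Definition 4.** Let $Z$ be a Banach space. We call $E$ *$Z$-dentable* if the following holds. For every nonempty bounded $X\subset E$, every $\varphi:X\to\mathbb R$ bounded below, and all $\varepsilon,\delta>0$, there are $x\in X$, $\gamma>0$ and a finite-rank operator $S:E\to Z$ with $\|S\|\le\varepsilon$ such that
$$M(x,S,\gamma)=\{y\in X:\varphi(y)+\|S(y-x)\|\le\varphi(x)+\gamma\}\tag{2}$$
has diameter at most $\delta$.

By scaling, it suffices to consider $X\subset B_E$. If $Z\prec Z'$, every $Z$-dentable space is $Z'$-dentable.

We use the PCP in its usual equivalent form: every nonempty bounded set has nonempty relatively weakly open subsets of arbitrarily small diameter.

**Lemma 5.** *Every $Z$-dentable space has the PCP. Every space with the PCP is $c_0$-dentable.*

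*Proof.* For $\varphi=0$, the set (2) is a relative weak neighborhood of $x$. This proves the first assertion.

Suppose that $(X,\varphi,\varepsilon,\delta)$ violates $c_0$-dentability. We may assume $\inf\varphi=0$. Put $\beta=\varepsilon\delta/8$ and
$$A=\{x+z:\ x\in X,\ z\in E,\ \varphi(x)+\tfrac\varepsilon2\|z\|<\beta\}.$$
This set is nonempty and bounded. Fix $a=x+z\in A$ with such a representation, and put $\sigma=\beta-\varphi(x)-\frac\varepsilon2\|z\|>0$.

Let $E_0$ be a closed subspace of finite codimension. Choose a finite-rank $S:E\to c_0$ with
$$\tfrac\varepsilon2\operatorname{dist}(h,E_0)\le\|Sh\|\le\varepsilon\|h\|\qquad(h\in E).$$
There is $y\in M(x,S,\sigma/2)$ with $\|y-x\|>\delta/2$. Hence some $h\in E_0$ satisfies
$$\varphi(y)+\tfrac\varepsilon2\|y-x-h\|<\varphi(x)+\sigma.$$
It follows that $a+h=y+\big(z-(y-x-h)\big)\in A$. It also follows that $\|y-x-h\|<\delta/4$, so $\|h\|>\delta/4$. Thus every relative weak neighborhood of every point of $A$ has diameter greater than $\delta/4$, and the PCP fails. □

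The next lemma is a form of the standard Baire argument linking differentiability to small slices; compare [10, 25].

**Lemma 6.** *Let $X\subset E$ be nonempty and bounded, and let $\psi:X\to\mathbb R$ be bounded below. Let $\Phi\subset E$ be countable, $\rho>0$, and $\Omega\subset E^*$ nonempty and open. Suppose that, for every $x^*$ in a residual subset of $\Omega$, some minimizing sequence of $\psi+x^*$ has a weak\* cluster point in $\Phi+\rho B_{E^{**}}$. Then there are $x_0^*\in\Omega$ and $\gamma>0$ such that*
$$\operatorname{diam}\{y\in X:(\psi+x_0^*)(y)\le\inf_X(\psi+x_0^*)+\gamma\}\le3\rho.$$

*Proof.* The function $m(x^*)=\inf_X(\psi+x^*)$ is Lipschitz. Every weak* cluster point $z$ of a minimizing sequence of $\psi+x^*$ satisfies
$$m(y^*)\le m(x^*)+\langle z,y^*-x^*\rangle\qquad(y^*\in E^*).\tag{3}$$
For $a\in\Phi$, let $C_a$ be the set of $x^*$ for which (3) holds with some $z\in a+\rho B_{E^{**}}$. By weak* compactness, $C_a$ is closed. By Baire's theorem, some $C_a$ contains a closed ball with center $x_0^*\in\Omega$ and radius $r>0$.

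Let $y$ be a $\gamma$-minimizer of $\psi+x_0^*$, and let $\|w^*\|=r$. Then
$$m(x_0^*+w^*)\le m(x_0^*)+\gamma+w^*(y),\qquad m(x_0^*)\le m(x_0^*+w^*)-w^*(a)+\rho r.$$
Adding these inequalities and taking the supremum over $w^*$ gives $\|y-a\|\le\rho+\gamma/r$. Take $\gamma=\rho r/2$. □

We say that a function $\varphi$ on $X\subset E$ *obstructs* an operator $T$ if
$$\text{for every }x\in X\text{ there is }y\in X\text{ with }\varphi(y)+\|T(y-x)\|<\varphi(x).\tag{4}$$
If $T$ maps into $Y$, then (1) and (4) show that (GVEP2) has no solution for $f(x,y)=\{(\varphi(y)-\varphi(x))e\}$. When $X=B_E$ and $\varphi$ is Lipschitz, this bifunction satisfies (c1)–(c4).

**Lemma 7.** *Let $X\subset B_E$ be nonempty and closed, and let $\varphi:X\to\mathbb R$ be continuous and bounded below. There is a $1$-Lipschitz function $\psi$ on $B_E$ that obstructs every operator of norm less than $1$ obstructed by $\varphi$.*

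*Proof.* Put $\psi(x)=\inf_{a\in X}(\varphi(a)+\|x-a\|)$, so that $\psi\le\varphi$ on $X$. Suppose that $\|T\|<1$ and that some $x\in B_E$ satisfies $\psi(x)\le\psi(y)+\|T(y-x)\|$ for all $y\in B_E$.

Choose $a_n\in X$ with $\varphi(a_n)+\|x-a_n\|\to\psi(x)$. Since $\psi(x)\le\varphi(a_n)+\|T\|\|a_n-x\|$, we get $a_n\to x$. Therefore $x\in X$ and $\psi(x)=\varphi(x)$. Then (4) fails for $\varphi$ at $x$. □

## 3. Variational Principle with Linear Perturbations for (GVEP1)

Different functionals in $\Sigma$ turn a vector problem into different scalar problems, so a perturbation may be cancelled by the variation of the objective. To prevent this, we detect the perturbation with functionals that almost agree on the range of the objective.

**Definition 8.** The cone $D$ *carries* a Banach space $Z$ if, for every closed finite-codimensional subspace $Y_0\subset Y$, there are $\lambda_0\in\Sigma$ and $C>0$ with the following property. For every finite-dimensional $G\subset Z$ and every weak* neighborhood $O$ of $\lambda_0$ in $\Sigma$, there are a linear map $U:G\to Y_0$ and a nonempty finite set $\Lambda\subset O$ such that
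$$\|U\|\le C,\qquad\max_{\lambda\in\Lambda}\lambda(Uz)\ge\|z\|\quad(z\in G).\tag{5}$$
We call $D$ *full* if it carries $Y$.

There is no absolute value in (5). If $D$ carries $Z$ and $Z'\prec Z$, then $D$ carries $Z'$. A full cone can exist only when $\dim Y=\infty$, since otherwise one could take $Y_0=\{0\}$.

**Lemma 9.** *If $1\le p\le\infty$ and $\ell_p\prec Y$, then $D$ carries $\ell_p$. In particular, $D$ is full whenever $Y$ is locally equivalent to some $\ell_p$.*

*Proof.* Let $C$ be a constant for $\ell_p\prec Y$, and let $Y_0$ have codimension $d$. Given an embedding of $\ell_p^{N(d+1)}$ into $Y$, each group of $d+1$ coordinates supports a unit vector that is mapped into $Y_0$. Hence, for every $N$, there is $J:\ell_p^N\to Y_0$ with $\|z\|\le\|Jz\|\le C\|z\|$.

Every finite-dimensional subspace of $\ell_p$ embeds into some $\ell_p^n$ with distortion at most $2$. It therefore suffices to find $\lambda_0$ for which (5) holds, with constant $4C$, for all $O$ and all $G=\ell_p^n$. Suppose that there is no such $\lambda_0$.

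(a) Every point of $\Sigma$ has an open neighborhood for which (5) fails for some $n$, and hence for all larger $n$. By compactness, there are a cover $O_1,\dots,O_r$ of $\Sigma$ and one $n$ such that (5) fails for $G=\ell_p^n$ and each $O_i$. Fix a $1/(8C)$-net $z_1,\dots,z_m$ in the unit sphere of $\ell_p^n$.

(b) Take $J$ as above with $N$ large, and put
$$h_i(z)=\sup_{\lambda\in O_i}\lambda(Jz),\qquad s_i(z)=\max\{h_i(z),h_i(-z)\}.$$
The $s_i$ are seminorms bounded by $C\|\cdot\|$. By (1), $\max_is_i(z)\ge\|z\|$. Lemma 2(ii) gives a subspace isometric to $\ell_p^{m+1}(\ell_p^n)$ on whose unit sphere every $s_i$ has oscillation at most $1/2$. For some $i$, therefore, $s_i\ge1/2$ on that whole sphere.

(c) In this subspace write $a\otimes z=(a_1z,\dots,a_{m+1}z)$. The map
$$a\longmapsto\big(h_i(a\otimes z_l)-h_i(-a\otimes z_l)\big)_{l\le m}$$
is odd and continuous from the unit sphere of $\ell_p^{m+1}$ to $\mathbb R^m$. By the Borsuk–Ulam theorem it vanishes at some $a$. For this $a$,
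$$h_i(a\otimes z_l)=s_i(a\otimes z_l)\ge\tfrac12\qquad(l\le m).$$
Choose $\lambda_l\in O_i$ with $\lambda_l(J(a\otimes z_l))>3/8$. By the choice of the net, $\max_l\lambda_l(J(a\otimes z))\ge\|z\|/4$ for all $z\in\ell_p^n$. Thus $Uz=4J(a\otimes z)$ satisfies (5) for $O_i$, contrary to (a). □

**Lemma 10.** *If $D$ has a bounded base and $Y$ is $\ell_p$-stable for some $p\in[1,\infty]$, then $D$ is full.*

*Proof.* The bounded base gives $\lambda_0\in\Sigma$ and $\rho>0$ with $\lambda_0(u)\ge\rho\|u\|$ on $D$. Hence $\lambda_0+\rho\mu\in\Sigma$ whenever $\|\mu\|\le1$ and $\mu(e)=0$. Let $C$ be a constant for $\ell_p(Y)\prec Y$, and let $Y_0$, $G$ and $O$ be given.

Choose a finite-dimensional subspace $F\ni e$ such that $O$ contains every $\lambda\in\Sigma$ agreeing with $\lambda_0$ on $F$. Choose finitely many norm-one functionals whose maximum is at least $\|w\|/2$ at every $w\in F$. Let $Y_1$ be the intersection of their kernels with $Y_0\cap\ker\lambda_0$. Then $\operatorname{dist}(u,F)\ge\|u\|/3$ for $u\in Y_1$.

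Take $L>\operatorname{codim}Y_1\cdot\dim G$ and $J:\ell_p^L(G)\to Y$ with $\|z\|\le\|Jz\|\le C\|z\|$. Counting linear equations gives a unit vector $a\in\ell_p^L$ such that $U_0z=J(a\otimes z)$ belongs to $Y_1$ for all $z\in G$.

By the Hahn–Banach theorem and compactness of the sphere of $G$, there are finitely many $\mu_l\in F^\perp$ with $\|\mu_l\|\le1$ and $\max_l\mu_l(U_0z)\ge\|z\|/4$ on $G$. Take $U=(4/\rho)U_0$ and $\Lambda=\{\lambda_0+\rho\mu_l\}$. The bound $\|U\|\le4C/\rho$ is independent of $G$ and $O$. □

**Lemma 11.** *Suppose that $D$ carries $Z$ and $E$ is $Z$-dentable. Let $\Gamma\subset E\times Y$ be nonempty and closed, with bounded projection on $E$ and relatively compact projection on $Y$. Let $Y_0\subset Y$ be a closed finite-codimensional subspace, and let $\varepsilon>0$. Then there are an approximable $T:E\to Y_0$ with $\|T\|<\varepsilon$ and a point $(\bar x,\bar u)\in\Gamma$ such that*
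$$(y,v)\in\Gamma,\quad v+Ty\le\bar u+T\bar x\quad\Longrightarrow\quad y=\bar x.\tag{6}$$

*Proof.* (a) We first prove a one-step statement. For every $\delta>0$ there are a finite-rank $T:E\to Y_0$ with $\|T\|\le\varepsilon$, a finite $\Lambda\subset\Sigma$ and a point $(x,u)\in\Gamma$ such that
$$\{(y,v)\in\Gamma:\lambda(v+Ty)\le\lambda(u+Tx)\text{ for all }\lambda\in\Lambda\}\tag{7}$$
has a projection on $E$ of diameter at most $\delta$.

Let $X$ and $K$ be the projections of $\Gamma$ on $E$ and $Y$. Take $\lambda_0$ and $C$ from Definition 8, and put
$$\varphi(y)=\inf\{\lambda_0(v):(y,v)\in\Gamma\}\qquad(y\in X).$$
By $Z$-dentability there are $x$, $\gamma$ and a finite-rank $S:E\to Z$ with $\|S\|\le\varepsilon/C$ and $\operatorname{diam}M(x,S,\gamma)\le\delta$. Choose $(x,u)\in\Gamma$ with $\lambda_0(u)<\varphi(x)+\gamma/3$.

Since $K$ is relatively compact and $\Sigma$ is bounded,
$$O=\{\lambda\in\Sigma:\sup_K|\lambda-\lambda_0|<\gamma/3\}$$
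is a weak* neighborhood of $\lambda_0$ in $\Sigma$. Take $U$ and $\Lambda$ from (5) with $G=S(E)$, and put $T=US$.

Let $(y,v)$ belong to (7). Choose $\lambda\in\Lambda$ with $\lambda(T(y-x))\ge\|S(y-x)\|$. Then
$$\varphi(y)+\|S(y-x)\|\le\lambda(v+T(y-x))+\tfrac\gamma3\le\lambda(u)+\tfrac\gamma3\le\varphi(x)+\gamma.$$
Thus $y\in M(x,S,\gamma)$, which proves the statement.

(b) Put $\Gamma_0=\Gamma$ and $R_0=0$. At stage $k\ge1$, apply (a) to
$$\{(y,v+R_{k-1}y):(y,v)\in\Gamma_{k-1}\}.$$
Its projection on $Y$ is relatively compact, because $R_{k-1}$ has finite rank. Use the norm bound $2^{-k-1}\varepsilon$, the diameter bound $1/k$, and the subspace of $Y_0$ annihilated by $\Lambda_1\cup\dots\cup\Lambda_{k-1}$.

We obtain $T_k$, $\Lambda_k$ and $(x_k,u_k)\in\Gamma_{k-1}$. With $R_k=R_{k-1}+T_k$, the closed set
$$\Gamma_k=\{(y,v)\in\Gamma_{k-1}:\lambda(v+R_ky)\le\lambda(u_k+R_kx_k)\text{ for all }\lambda\in\Lambda_k\}$$
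contains $(x_k,u_k)$, and its projection on $E$ has diameter at most $1/k$.

(c) Put $T=\sum_kT_k$. This operator is approximable and $\|T\|<\varepsilon$. Moreover, $\lambda\circ T=\lambda\circ R_k$ for $\lambda\in\Lambda_k$.

The sequence $(x_k)$ is Cauchy, and $(u_k)$ has a convergent subsequence. Hence there is $(\bar x,\bar u)\in\bigcap_k\Gamma_k$. Suppose that $(y,v)$ satisfies the hypothesis of (6). For every $k$ and every $\lambda\in\Lambda_k$,
$$\lambda(v+R_ky)\le\lambda(\bar u+R_k\bar x)\le\lambda(u_k+R_kx_k).$$
By induction, $(y,v)\in\Gamma_k$ for all $k$. Therefore $y=\bar x$. □

**Theorem 12.** *Suppose that $D$ carries $Z$ and $E$ is $Z$-dentable. If* (c1)–(c4) *hold, then for every $\varepsilon>0$ there is an approximable $T:E\to Y$ with $\|T\|<\varepsilon$ for which* (GVEP1)*, and hence* (GVEP2)*, has a solution. That is, $E\in\mathcal P(D)$.*

*Proof.* By (c1) and (c3), the graph $\Gamma$ of $f(\hat x,\cdot)$ is closed. By (c4), Lemma 11 applies with $Y_0=Y$. Let $T$ and $(\bar x,\bar u)$ be as in that lemma.

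Suppose that $w\in f(\bar x,y)$ and $w+T(y-\bar x)\le0$. By (c2), there is $v\in f(\hat x,y)$ with $v\le\bar u+w$. Then $v+Ty\le\bar u+T\bar x$, and (6) gives $y=\bar x$. □

Lemma 9 now gives a statement with no further hypothesis on the cone.

**Corollary 13.** *If $1\le p\le\infty$ and $\ell_p\prec Y$, then every $\ell_p$-dentable space belongs to $\mathcal P(D)$.*

**Remark 14.** Every space with the RNP belongs to every $\mathcal P(D)$. This is the known case. The function $\varphi(y)=\min\zeta(f(\hat x,y))$ is lower semicontinuous and bounded below, and $\varphi(y)\le\varphi(x)+\zeta(w)$ for $w\in f(x,y)$; see [6, Lemmas 7 and 8]. Stegall's principle gives an arbitrarily small $x^*$ for which $\varphi+x^*$ has a unique minimizer. That point solves (GVEP1) for $T=x^*(\cdot)e$.

## 4. Applications of the Variational Principle

We first replace boundedness of the domain by a level-set condition.

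**Theorem 15.** *Suppose that $D$ carries $Z$ and $E$ is $Z$-dentable. Let $X\subset E$ be closed, and let* (c1)–(c3) *hold. Assume that, for some $\hat x\in X$, $\hat\lambda\in\Sigma$ and $c\in\mathbb R$, the set*
$$\Gamma=\{(y,v):y\in X,\ v\in f(\hat x,y),\ \hat\lambda(v)\le c\}$$
*is nonempty, with bounded projection on $E$ and relatively compact projection on $Y$. Then* (GVEP1) *and* (GVEP2) *have a solution for approximable operators $T$ of arbitrarily small norm.*

*Proof.* Apply Lemma 11 with $Y_0=\ker\hat\lambda$, and argue as in Theorem 12. The inequality $v+Ty\le\bar u+T\bar x$ gives $\hat\lambda(v)\le\hat\lambda(\bar u)\le c$. Thus $(y,v)\in\Gamma$, and (6) applies. □

The next lemma supplies spaces without the RNP to which these theorems apply.

**Lemma 16.** *Let $E^*$ be separable and $Z\ne\{0\}$. Suppose that $Q_k:E\to Z$ are uniformly bounded finite-rank operators such that*

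- (b1) *$Q_kx\to0$ for every $x\in E$;*
- (b2) *every $z\in E^{**}$ with $\liminf_k\|Q_k^{**}z\|=0$ belongs to $E$.*

*Then $E$ is $\ell_p(Z)$-dentable for every $p\in[1,\infty]$.*

*Proof.* We may assume $\|Q_k\|\le1$. Let $X\subset B_E$, $\varphi$, $\varepsilon$ and $\delta$ be given. Put $c_j=4^{-j}\varepsilon$ and $\eta_j=c_j/j$. Fix a sequence $(x_j^*)$ all of whose tails are dense in $E^*$.

(a) Set $\psi_0=\varphi$ and $k_0=0$. Given $\psi_{j-1}$, put $m_j=\inf_X(\psi_{j-1}+x_j^*)$, and choose $y_j\in X$ with $(\psi_{j-1}+x_j^*)(y_j)<m_j+\eta_j$. By (b1), choose $k_j>k_{j-1}$ such that
$$c_j\|Q_{k_j}y_i\|\le2^{-j}\eta_i\qquad(i\le j).$$
Set $\psi_j=\psi_{j-1}+c_j\|Q_{k_j}\cdot\|$ and $\psi=\lim_j\psi_j$. Then $(\psi+x_j^*)(y_j)\le m_j+2\eta_j$.

(b) Suppose that $\|x^*-x_j^*\|<\eta_j$ and that $y$ is an $\eta_j$-minimizer of $\psi+x^*$. Then
$$m_j+c_j\|Q_{k_j}y\|\le(\psi+x_j^*)(y)\le(\psi+x_j^*)(y_j)+3\eta_j\le m_j+5\eta_j.$$
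Hence $\|Q_{k_j}y\|\le5/j$.

The functionals $x^*$ with $\|x^*-x_j^*\|<\eta_j$ for infinitely many $j$ form a dense $G_\delta$ set. For such $x^*$, condition (b2) shows that every weak* cluster point of a minimizing sequence of $\psi+x^*$ belongs to $E$.

Since $E$ is separable, Lemma 6 applies with $\Phi$ dense in $E$ and $\rho=\delta/3$. It gives $x^*$ with $\|x^*\|<\varepsilon$ and $\gamma>0$ such that the $\gamma$-minimizers of $\psi+x^*$ form a set of diameter at most $\delta$.

(c) Let $x$ be a $\gamma/3$-minimizer of $\psi+x^*$. Choose $n$ with $\sum_{j>n}c_j\le\gamma/3$ and a unit vector $z_0\in Z$. Define $S:E\to\ell_p(Z)$ by
$$Sh=\big(2x^*(h)z_0,\ 2^2c_1Q_{k_1}h,\ \dots,\ 2^{n+1}c_nQ_{k_n}h,\ 0,\dots\big).$$
Then $\|S\|\le4\varepsilon$, and
$$|x^*(h)|+\sum_{j\le n}c_j\|Q_{k_j}h\|\le\|Sh\|.$$
Consequently every $y\in M(x,S,\gamma/3)$ satisfies $(\psi+x^*)(y)\le(\psi+x^*)(x)+2\gamma/3$. Thus $M(x,S,\gamma/3)$ has diameter at most $\delta$. Since $\varepsilon$ is arbitrary, the proof is complete. □

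We now construct a space that tests whether a prescribed sequence of finite-dimensional spaces embeds well into $Y$.

**Theorem 17.** *Let $1<p\le\infty$, and let $G_1,G_2,\dots$ be nonzero finite-dimensional subspaces of a Banach space $Z$. There is an $\ell_p(Z)$-dentable Banach space $E$ with separable dual that has the following property. Suppose that, for all sufficiently large $k$,*
$$\min_{z\in G_k,\ \|z\|=1}\|Uz\|\le4^{-k}\|U\|\quad\text{for every linear }U:G_k\to Y.\tag{8}$$
*Then some $1$-Lipschitz function on $B_E$ obstructs every bounded operator $T:E\to Y$ with $\|T\|<1$. In particular, $E\notin\mathcal P(D)$.*

*Proof.* (a) *The space.* Let $N_k$ be a finite symmetric $4^{-k}$-net in the unit sphere of $G_k$. Put $L_k=N_1\times\dots\times N_k$ and $L_0=\{\emptyset\}$. The union of the $L_k$ is a finitely branching tree.

Let $\mathcal B$ be the set of all finite or infinite sequences $b$ with $b_k\in N_k$. For a node $s$, let $[s]$ be the set of sequences that begin with $s$. With the topology generated by the sets $[s]$ and their complements, $\mathcal B$ is compact and metrizable.

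Put $H_k=\ell_p(L_{k-1};G_k)$ and $H=(\bigoplus H_k)_{c_0}$, so that $H^{**}=(\bigoplus H_k)_{\ell_\infty}$. For $b\in\mathcal B$, define $w_b\in H^{**}$ as follows. If $b$ has length at least $k$, the $k$th component of $w_b$ has the single nonzero entry $b_k$, at the index $(b_1,\dots,b_{k-1})$. Otherwise that component is zero.

Let $W\subset H$ be the absolutely convex hull of the vectors $w_s$, where $s$ ranges over the nodes. Let $E$ and $j$ be given by Lemma 3. Since $j^{**}$ is injective, $j^*$ has dense range. Since $H^*$ is separable, so is $E^*$.

(b) *The bidual.* Let $\mathcal H$ be the norm closure in $H^{**}$ of
$$H+\operatorname{span}\{w_b:b\text{ infinite}\}.$$
We claim that $j^{**}(E^{**})\subset\mathcal H$.

Each component of $w_b$ is continuous in $b$. Hence the weak* closure $\widetilde W$ of $W$ is contained in the weak* compact set of componentwise integrals $\int w_b\,d\mu(b)$, where $\mu$ is a signed measure on $\mathcal B$ of norm at most $1$.

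The atoms of $\mu$ at infinite sequences contribute an element of $\mathcal H$. Let $\nu$ be the remainder of $\mu$. Then $\max_{s\in L_k}|\nu|([s])\to0$, because otherwise König's lemma would give an atom of $\nu$ at an infinite sequence. The $k$th component of $\int w_b\,d\nu$ has norm at most
$$\big\|\big(|\nu|([s])\big)_{s\in L_{k-1}}\big\|_p\le\max_{s\in L_{k-1}}|\nu|([s])^{1-1/p}.$$
This tends to zero since $p>1$. Thus $\int w_b\,d\nu\in H$, and $\widetilde W\subset\mathcal H$. Finally,
$$j^{**}(B_{E^{**}})\subset2^n\widetilde W+2^{-n}B_{H^{**}}\qquad(n\in\mathbb N),$$
which proves the claim.

(c) *Dentability.* For $z=(z_k)\in\mathcal H$, the limit $\lim_k\|z_k\|$ exists. Indeed, let $z=h+\sum_{i\le m}\alpha_iw_{b^i}$, where $h\in H$ and the $b^i$ are distinct infinite sequences. These sequences eventually occupy different indices, so the limit is $\|\alpha\|_p$. Existence of the limit passes to the norm closure.

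Let $Q_k:E\to H_k\subset\ell_p(Z)$ be the $k$th component of $j$. Condition (b1) is immediate. If $\liminf\|Q_k^{**}z\|=0$, the preceding paragraph gives $j^{**}z\in H$, and Lemma 3 gives $z\in E$. So (b2) holds. Since $\ell_p(\ell_p(Z))$ is isometric to $\ell_p(Z)$, Lemma 16 shows that $E$ is $\ell_p(Z)$-dentable.

(d) *The obstruction.* Assume (8) for $k>k_0$. Put
$$X=\{w_s:s\in L_k,\ k\ge k_0\}\subset B_E,\qquad\varphi(w_s)=3\cdot4^{-k}\quad(s\in L_k).$$
Each level is finite, and different levels are at distance at least $1$ in $H$. Therefore $X$ is closed and discrete in $E$, and $\varphi$ is continuous.

For $s\in L_{k-1}$, let $\iota_s:G_k\to H$ place a vector at the index $s$ of $H_k$. For $g\in N_k$ we have $\iota_sg=w_{(s,g)}-w_s$, which has $E$-norm at most $2$. Since $\operatorname{conv}N_k\supset\frac12B_{G_k}$, the map $\iota_s$ sends $G_k$ into $E$ with norm at most $4$.

Let $\|T\|<1$ and $k>k_0$. Apply (8) to $T\iota_s$, and approximate a minimizing unit vector by some $g\in N_k$. This gives
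$$\|T(w_{(s,g)}-w_s)\|\le8\cdot4^{-k}<9\cdot4^{-k}=\varphi(w_s)-\varphi(w_{(s,g)}).$$
Thus $\varphi$ obstructs $T$. Lemma 7 finishes the proof. □

**Corollary 18.** (i) *There is a Banach space $E_*$, with separable dual and without the RNP, such that for every $(Y,D)$,*
$$E_*\in\mathcal P(D)\iff\dim Y=\infty.$$

(ii) *The predual $JT_*$ of the James tree space belongs to $\mathcal P(D)$ whenever $\dim Y=\infty$.*

*Proof.* (i) Apply Theorem 17 with $p=2$, $Z=\ell_2$ and $G_k=\ell_2^k$. If $\dim Y=\infty$, then $E_*\in\mathcal P(D)$ by Dvoretzky's theorem and Corollary 13. If $\dim Y<\infty$, then (8) holds for $k>\dim Y$. By Remark 14, $E_*$ fails the RNP.

(ii) Let $(e_t)$ be the unit vectors of the separable space $JT$, indexed by the dyadic tree. The space $JT_*$ is the closed span in $JT^*$ of the coordinate functionals. Lindenstrauss and Stegall [15, Theorem 1 and its proof] showed that $z(e_t)$ has a limit along every branch for each $z\in JT^*$, and that $z\in JT_*$ if and only if all these limits vanish.

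The vectors $e_t$ on one level span a Euclidean space isometrically. Hence $Q_kx=(x(e_t))_{|t|=k}$ defines contractions from $JT_*$ into $\ell_2$, and they satisfy (b1) and (b2). Apply Lemma 16 and Corollary 13. □

**Example 19.** In [6] it is assumed only that each set $f(x,X)$ misses some translate of $-D$. This assumption cannot replace relative compactness in (c4).

Let $Y$ be separable and infinite dimensional, and let $X\subset E_*$ consist of all the vectors $w_s$. By Mazur's theorem, $\zeta$ has a point $v_0$ of Gâteaux differentiability, with derivative $\lambda_0\in\Sigma$. After subtracting a multiple of $e$, we have $\zeta(v_0)=\lambda_0(v_0)=0$. Thus $\zeta(tv_0+u)\to\lambda_0(u)$ as $t\to\infty$. The convergence is uniform on compact sets, because $\zeta$ is Lipschitz.

Put $F(w_s)=e/(n+1)+nv_0$ for $s\in L_n$, and let $f(x,y)=\{F(y)-F(x)\}$. Conditions (c1)–(c3) hold. Applying $\lambda_0$ shows that $f(x,X)$ misses $-e-D$.

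Let $T$ be compact, and let $x$ lie on level $n$. Since the nets are symmetric, each level $m>n$ contains a point $y_m$ with $\lambda_0(T(y_m-x))\le0$. Therefore
$$\limsup_{m\to\infty}\zeta\big(F(y_m)-F(x)+T(y_m-x)\big)\le-\frac1{n+1}<0.$$
So (GVEP2) has no solution for any compact $T$, although $E_*\in\mathcal P(D)$.

## 5. Equivalent Results and Classification

We begin with a converse that does not involve the order.

**Lemma 20.** *Let $Z$ be infinite dimensional, and suppose that $E$ is not $Z$-dentable. Then there are $\varepsilon_0>0$ and a $1$-Lipschitz function on $B_E$ that obstructs every approximable $T:E\to Z$ with $\|T\|<\varepsilon_0$.*

*Proof.* Let $(X,\varphi,\varepsilon,\delta)$ violate Definition 4, with $X\subset B_E$ and $\varepsilon\le1$. Put $\varepsilon_0=\varepsilon/12$. For a nonempty finite set $\Phi\subset E$, write
$$X_\Phi=\{y\in X:\operatorname{dist}(y,\Phi)>\delta/3\}.$$

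(a) *If $S$ has finite rank and $\|S\|\le\varepsilon/6$, then $M(x,S,\gamma)$ meets $X_\Phi$ for all $x$, $\gamma$ and $\Phi$.*

Suppose not, and put $\psi=\varphi+\|S(\cdot-x)\|$. If $\|x^*\|<\min\{\varepsilon/6,\gamma/4\}$, every minimizing sequence of $\psi+x^*$ eventually lies in $M(x,S,\gamma)$, and hence within $\delta/3$ of $\Phi$. Lemma 6 gives such an $x^*$ and a number $\gamma'>0$ for which the $\gamma'$-minimizers of $\psi+x^*$ form a set of diameter at most $\delta$.

Choose a unit vector $u\in Z$ at distance $1$ from the finite-dimensional space $S(E)$. Then $\|w\|+|t|\le3\|w+tu\|$ for all $w\in S(E)$ and $t\in\mathbb R$. The operator $S'=3(S+x^*(\cdot)u)$ therefore satisfies
$$\|S'\|\le\varepsilon,\qquad\|S'h\|\ge\|Sh\|+|x^*(h)|.$$
Let $x'$ be a $\gamma'/2$-minimizer of $\psi+x^*$. By the triangle inequality, $M(x',S',\gamma'/2)$ consists of $\gamma'$-minimizers. It thus has diameter at most $\delta$, a contradiction.

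(b) *Given $x$, $\gamma$, $\Phi$ and $n$, there is a finite $V\subset X_\Phi$ that meets $M(x,S,\gamma)$ for every $S$ of rank at most $n$ and norm at most $\varepsilon_0$.*

Otherwise, for each finite $V\subset X_\Phi$ choose such an operator $S_V$ with $V\cap M(x,S_V,\gamma)=\emptyset$. Using an Auerbach basis of its range, write
$$S_V=\sum_{i\le n}x_{i,V}^*(\cdot)u_{i,V},\qquad\|x_{i,V}^*\|\le\varepsilon_0,\quad\|u_{i,V}\|\le1.$$
Direct the sets $V$ by inclusion. Along a subnet, $x_{i,V}^*\to x_i^*$ weak* for each $i$, and the seminorms $a\mapsto\|\sum a_iu_{i,V}\|$ converge uniformly on bounded subsets of $\mathbb R^n$.

Then $\|S_Vh\|$ converges pointwise to a seminorm $s(h)\le\varepsilon_0\|h\|$, and
$$\varphi(y)+s(y-x)\ge\varphi(x)+\gamma\qquad(y\in X_\Phi).$$
Put $\widetilde S_V=\sum_{i\le n}x_i^*(\cdot)u_{i,V}$. Along the subnet, $\|\widetilde S_Vh\|\to s(h)$ uniformly on bounded sets. For some $V$, therefore, $\|\widetilde S_V\|\le\varepsilon/6$ and $M(x,\widetilde S_V,\gamma/2)$ misses $X_\Phi$. This contradicts (a).

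(c) Start with a singleton $V_1\subset X$, and write $\Phi_n=V_1\cup\dots\cup V_n$. By (b), choose a finite $V_{n+1}\subset X_{\Phi_n}$ that meets $M(x,S,1/n)$ whenever $x\in\Phi_n$, $\operatorname{rank}S\le n$ and $\|S\|\le\varepsilon_0$.

The set $X'=\bigcup_nV_n$ is closed and discrete. Define $\varphi'=\varphi+1/n$ on $V_n$.

Let $T$ be approximable with $\|T\|<\varepsilon_0$, and let $x\in V_n$. Choose a finite-rank $S$ with $\|S\|\le\varepsilon_0$ and $\|S-T\|<1/(4n)$. For every large $m$ there is $y\in V_{m+1}\cap M(x,S,1/m)$, and
$$\varphi'(y)+\|T(y-x)\|-\varphi'(x)\le\frac1m+\frac1{m+1}-\frac1{2n}<0.$$
Thus $\varphi'$ obstructs $T$. Apply Lemma 7. □

**Theorem 21.** *Let $D$ be full. This holds, in particular, if $Y$ is locally equivalent to some $\ell_p$, or if $D$ has a bounded base and $Y$ is $\ell_p$-stable for some $p$. Then the following assertions are equivalent.*

(i) *(Dentability) $E$ is $Y$-dentable.*

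(ii) *(Variational principle for* (GVEP1)*) $E\in\mathcal P(D)$.*

(iii) *(Caristi–Kirk form) Whenever* (c1)–(c4) *hold, there are approximable $T$ of arbitrarily small norm with the following property. If $P:X\to2^X$ has nonempty values and $f_T(x,y)\cap(-D)\ne\emptyset$ for all $x\in X$ and $y\in P(x)$, then $P(\bar x)=\{\bar x\}$ for some $\bar x$.*

(iv) *(Existence for* (GVEP2)*) Whenever* (c1)–(c4) *hold,* (GVEP2) *has a solution for approximable $T$ of arbitrarily small norm.*

(v) *(Scalar form) For every $1$-Lipschitz $\psi:B_E\to\mathbb R$ and every $\varepsilon>0$, there are an approximable $T:E\to Y$ with $\|T\|<\varepsilon$ and a point $\bar x\in B_E$ such that*
$$\psi(y)+\|T(y-\bar x)\|\ge\psi(\bar x)\qquad(y\in B_E).$$

*Proof.* The sufficient conditions for fullness are Lemmas 9 and 10.

(i) ⇒ (ii) is Theorem 12.

(ii) ⇒ (iii). A solution $\bar x$ of (GVEP1) satisfies $P(\bar x)\subset\{\bar x\}$.

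(iii) ⇒ (iv). Take $T$ from (iii). If (GVEP1) had no solution, then
$$P(x)=\{y\in X\setminus\{x\}:f_T(x,y)\cap(-D)\ne\emptyset\}$$
would contradict (iii). A solution of (GVEP1) solves (GVEP2).

(iv) ⇒ (v). Take $f(x,y)=\{(\psi(y)-\psi(x))e\}$, and use $\zeta\le\|\cdot\|$.

(v) ⇒ (i) is Lemma 20. □

For full cones, then, $\mathcal P(D)$ depends only on the local structure of $Y$. Under the hypotheses of the next theorem, it also determines that structure.

**Theorem 22.** *Let $D_1\subset Y_1$ and $D_2\subset Y_2$ be full cones. Suppose that $Y_1$ is $\ell_p$-stable for some $1<p\le\infty$, or is locally equivalent to $\ell_1$. Then*
$$\mathcal P(D_1)\subset\mathcal P(D_2)\iff Y_1\prec Y_2.$$
*When the inclusion fails, it fails for a space with separable dual.*

*Proof.* If $Y_1\prec Y_2$, then $Y_1$-dentability implies $Y_2$-dentability. The inclusion follows from Theorem 21.

Suppose that $Y_1\not\prec Y_2$ and that $Y_1$ is $\ell_p$-stable with $p>1$. For each $k$, choose a finite-dimensional $G_k\subset Y_1$ that does not embed into $Y_2$ with distortion at most $4^k$. Then (8) holds for $Y_2$. The space $E$ of Theorem 17 is $\ell_p(Y_1)$-dentable, and hence $Y_1$-dentable. So $E\in\mathcal P(D_1)\setminus\mathcal P(D_2)$.

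Finally, suppose that $Y_1$ is locally equivalent to $\ell_1$ and $Y_1\not\prec Y_2$. Then $\ell_r\not\prec Y_2$ for some $r\in(1,2]$. Otherwise Lemma 2(i) would give copies of all the spaces $\ell_r^n$ in $Y_2$ with distortion at most $2$, and letting $r\downarrow1$ would give $\ell_1\prec Y_2$.

Apply Theorem 17 with $p=r$ and $Z=\ell_r$, choosing the $G_k$ so that (8) holds for $Y_2$. The resulting space is $\ell_r$-dentable and lies outside $\mathcal P(D_2)$. Since $\ell_r$ embeds into $L_1$, we have $\ell_r\prec Y_1$. By Corollary 13, the space belongs to $\mathcal P(D_1)$. □

**Corollary 23.** *For $1\le p\le\infty$, let $\mathcal P_p=\mathcal P(D)$, where $D$ is any closed normal cone with nonempty interior in any infinite-dimensional $L_p(\mu)$. This class depends only on $p$. Moreover, $\mathcal P_p\subset\mathcal P_r$ if and only if*
$$p=r,\quad\text{or}\quad p=2,\quad\text{or}\quad r=\infty,\quad\text{or}\quad r\le p\le2.$$
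*In particular, the classes $\mathcal P_p$ are pairwise distinct, and those with $2<p<\infty$ are pairwise incomparable.*

*Proof.* The listed cases are exactly those in which $\ell_p\prec L_r$; see [23]. Apply Theorems 21 and 22. □

The final classification holds without assuming that the cone is full.

**Theorem 24.** *For every $(Y,D)$, each member of $\mathcal P(D)$ has the PCP. Moreover, the following assertions are equivalent.*

(i) *$Y$ has no finite cotype.*

(ii) *$\mathcal P(D)$ is exactly the class of spaces with the PCP.*

(iii) *In every space with the PCP and separable dual, each problem satisfying* (c1)–(c4) *has a solution of* (GVEP2) *for bounded operators $T$ of arbitrarily small norm.*

*Proof.* Suppose that $E$ fails the PCP. By (1), $Y$ embeds isometrically into $Z=\ell_\infty(I)$ for some infinite set $I$. By Lemma 5, $E$ is not $Z$-dentable. Since $Z$ has the approximation property, every compact $T:E\to Y$ is approximable as an operator into $Z$. Lemma 20 therefore gives a Lipschitz function on $B_E$ that obstructs all sufficiently small compact $T:E\to Y$. Hence $E\notin\mathcal P(D)$.

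(i) ⇒ (ii). We have $\ell_\infty\prec Y$. By Lemma 5, a space with the PCP is $c_0$-dentable, and hence $\ell_\infty$-dentable. Apply Corollary 13.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). If $Y$ has finite cotype, then $c_0\not\prec Y$. Choose $G_k\subset c_0$ satisfying (8). The space of Theorem 17 has separable dual and, by Lemma 5, the PCP. It violates (iii). □

**Corollary 25.** *Let $\Omega$ be an infinite compact Hausdorff space. A Banach space $E$ has the PCP if and only if the following holds. Let $X\subset E$ be nonempty, closed and bounded, let $F:X\to C(\Omega)$ be continuous with bounded equicontinuous range, and let $\varepsilon>0$. Then there are a norm-continuous $\tau:\Omega\to E^*$ with $\max_\Omega\|\tau\|<\varepsilon$ and a point $\bar x\in X$ such that*
$$\max_{\omega\in\Omega}\big[F(y)(\omega)-F(\bar x)(\omega)+\langle\tau(\omega),y-\bar x\rangle\big]>0\qquad(y\in X\setminus\{\bar x\}).$$

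*Proof.* The space $C(\Omega)$ has no finite cotype. Compact operators $E\to C(\Omega)$ correspond isometrically to norm-continuous maps $\Omega\to E^*$. If $E$ has the PCP, apply Theorem 24 to $f(x,y)=\{F(y)-F(x)\}$, which satisfies (c4) by the Arzelà–Ascoli theorem. If $E$ fails the PCP, take $F(x)=\psi(x)\mathbf 1$, where $\psi$ is the obstructing function from the proof of Theorem 24. □

**Remark 26.** In Theorem 21, "approximable" may be replaced by "compact" if $Y$ has the approximation property. The proof of Theorem 24 shows that the same is true if $Y$ has no finite cotype.

For any cone in an infinite-dimensional $Y$, Lemma 20 shows that $Y$-dentability is necessary for membership in $\mathcal P(D)$. We have proved sufficiency only for full cones, and we do not know whether it holds for all cones.

## References

[1] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

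[2] W. Oettli and M. Théra, "Equivalents of Ekeland's principle," *Bulletin of the Australian Mathematical Society*, vol. 48, pp. 385–392, 1993.

[3] M. Bianchi, G. Kassay, and R. Pini, "Ekeland's principle for vector equilibrium problems," *Nonlinear Analysis*, vol. 66, pp. 1454–1464, 2007.

[4] Q. H. Ansari, "Vectorial form of Ekeland-type variational principle with applications to vector equilibrium problems and fixed point theory," *Journal of Mathematical Analysis and Applications*, vol. 334, pp. 561–575, 2007.

[5] J. Zeng and S. J. Li, "An Ekeland's variational principle for set-valued mappings with applications," *Journal of Computational and Applied Mathematics*, vol. 230, pp. 477–484, 2009.

[6] D.-n. Qu and C.-z. Cheng, "Ekeland variational principle for generalized vector equilibrium problems with equivalences and applications," *Journal of Function Spaces and Applications*, vol. 2013, 2013.

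[7] C. Stegall, "Optimization of functions on certain subsets of Banach spaces," *Mathematische Annalen*, vol. 236, pp. 171–176, 1978.

[8] R. E. Huff and P. D. Morris, "Geometric characterizations of the Radon–Nikodým property in Banach spaces," *Studia Mathematica*, vol. 56, pp. 157–164, 1976.

[9] J. Bourgain, "On dentability and the Bishop–Phelps property," *Israel Journal of Mathematics*, vol. 28, pp. 265–271, 1977.

[10] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edition, Springer, 1993.

[11] C. Finet, L. Quarta, and C. Troestler, "Vector-valued variational principles," *Nonlinear Analysis*, vol. 52, pp. 197–218, 2003.

[12] C. Finet and L. Quarta, "Vector-valued perturbed equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 343, pp. 531–545, 2008.

[13] A. Y. Kruger, S. Plubtieng, and T. Seangwattana, "Borwein–Preiss vector variational principle," arXiv:1508.07837.

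[14] S. László, "On perturbed weak vector equilibrium problems under new semi-continuities," arXiv:1708.06651.

[15] J. Lindenstrauss and C. Stegall, "Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable," *Studia Mathematica*, vol. 54, pp. 81–105, 1975.

[16] J. Bourgain and H. P. Rosenthal, "Geometrical implications of certain finite dimensional decompositions," *Bulletin de la Société Mathématique de Belgique*, vol. 32, pp. 57–82, 1980.

[17] G. A. Edgar and R. F. Wheeler, "Topological properties of Banach spaces," *Pacific Journal of Mathematics*, vol. 115, pp. 317–350, 1984.

[18] N. Ghoussoub and B. Maurey, "$G_\delta$-embeddings in Hilbert space," *Journal of Functional Analysis*, vol. 61, pp. 72–97, 1985.

[19] G. López Pérez and J. A. Soler Arias, "A tree characterization of the point of continuity property in general Banach spaces," *Proceedings of the American Mathematical Society*, vol. 140, pp. 4243–4245, 2012.

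[20] W. J. Davis, T. Figiel, W. B. Johnson, and A. Pełczyński, "Factoring weakly compact operators," *Journal of Functional Analysis*, vol. 17, pp. 311–327, 1974.

[21] J.-L. Krivine, "Sous-espaces de dimension finie des espaces de Banach réticulés," *Annals of Mathematics*, vol. 104, pp. 1–29, 1976.

[22] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Mathematica*, vol. 58, pp. 45–90, 1976.

[23] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.

[24] D. Amir and V. D. Milman, "A quantitative finite-dimensional Krivine theorem," *Israel Journal of Mathematics*, vol. 50, pp. 1–12, 1985.

[25] J. B. Collier, "The dual of a space with the Radon–Nikodým property," *Pacific Journal of Mathematics*, vol. 64, pp. 103–106, 1976.
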